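\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Rep}{\operatorname{Rep}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Reproducible Distillation of Analytic Teachers from Random Pseudo-Data Is as Costly as Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model distillation explains a black-box teacher by fitting an interpretable student to the teacher's predictions on a random corpus. How large must the corpus be for independent runs to return the same student? We answer this question, to within one sample and for the worst teacher, when the teacher is a real-valued analytic model observed without noise. The teacher ranges over a connected parameter set of constant functional dimension $D$. The inputs are drawn, possibly adaptively, from densities with a common integrable bound. If a procedure uses fewer than $D$ samples and returns some student with probability at least $1-\alpha>1/2$ for almost every teacher, then that student is the same for almost every teacher. With $D+1$ samples the teacher can be recovered exactly. The threshold therefore does not depend on the complexity of the students. We also bound the reproducibility attainable below the threshold. For selecting a feature of a linear teacher from $n\le D$ samples it is of order $1/(D-n+1)$. Finally, we allow arbitrary query points. For two students and slightly perturbed symmetric convex teacher classes, the least expected number of queries is essentially $1-2\alpha$ times the size of the smallest deterministic quadrature rule. Earlier topological obstructions need output probabilities that are continuous in the data distribution, and this fails for noiseless teachers. We replace continuity by a smoothing estimate of Radon type.
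\end{abstract}

\noindent\textbf{Keywords:} Model Distillation, Reproducibility, Global Stability, Model Extraction, Radon Transform

\section{Introduction}\label{sec:intro}

A common way to explain a black-box model is to imitate it. One draws a corpus of artificial inputs, labels them with the black box, called the teacher, and fits a small student such as a tree, a rule list or a sparse linear model \cite{ribeiro,tan}. The structure of the student is then reported as the explanation. Because the corpus is random, two analysts who examine the same teacher may report different structures.

Since the corpus can be enlarged at will, the natural remedy is to draw more of it. Sample size rules were designed for the splits of a tree \cite{approxtree} and for the variables selected by LIME \cite{slime}. Zhou, Xu and Hooker \cite{zxh} gave a rule for arbitrary students, which enlarges the corpus until a multiple test separates the best candidate from its competitors. Their analysis assumes a gap between the losses of the candidates, and it attributes the difficulty of stabilization to the complexity of the student. It leaves open the question that motivates all of this work. If we may use any procedure, and will accept any nearly optimal student, how many pseudo-samples make the answer reproducible without a gap?

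Learning theory studies the same requirement under the name global stability \cite{blm}, and complexity theory under the name pseudo-determinism \cite{gg,ggr}. It differs from replicability with a shared seed \cite{ilps}, which is trivial here because the seed can fix the corpus. Chase, Moran and Yehudayoff \cite{cmy} and Dixon et al.\ \cite{dpvv} found topological obstructions to global stability. These have since been sharpened \cite{blondal} and turned into nearly tight sample bounds for estimating coins \cite{chen}. Such arguments start from the fact that nearby instances generate data that are close in total variation, so that output probabilities are continuous. A teacher that returns real numbers without noise is different. Two distinct analytic teachers generate mutually singular data, output probabilities can be discontinuous everywhere, and perfect reproducibility is possible with a finite corpus. Bounds on the accuracy of distillation \cite{boix} do not settle the question either, since an accurate student is often available from very few samples.

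In this paper we show that \emph{reproducibility begins where model extraction begins}. Consider a connected analytic family of real-valued teachers with constant functional dimension $D$, which is the number of locally identifiable parameters. Suppose the inputs are drawn from densities with a common integrable bound. With fewer than $D$ samples, any answer that is reproducible for almost every teacher is almost everywhere constant. With $D+1$ samples one can recover the teacher's entire prediction function, which is the goal of extraction \cite{tramer,jagielski}. The second statement is a known kind of dimension count \cite{sontag,bgs}. The first is our main result. It holds for every measurable procedure, with adaptive sampling and stopping, and already for two students.

We add two results. The first describes the range below the threshold. When $k+1$ students compete in a sense defined below, and the corpus is sufficiently far short of $D$, no procedure returns one nearly optimal student with worst-case probability above $1/(k+1)$. For networks on $d$ inputs and $k\le d$, being $k$ samples short is enough. For linear teachers this bound is sharp within a factor of four. The second result concerns procedures that choose their query points freely. For slightly perturbed symmetric convex classes, reproducibility then forces the existence of a small deterministic corpus, and for two students the costs match. This extends the query lower bound of Goldreich, Goldwasser and Ron \cite{ggr} for averaging an arbitrary Boolean function to structured classes.

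The main proof compares a procedure with the same procedure run on labels with noise of size $\delta$. The noisy version is continuous, so topology makes it irreproducible on a set of teachers of volume at least of order $\delta^k$. We prove that the noise changes the output probabilities appreciably only on a set of volume $o(\delta^k)$. The reason is that these probabilities are generalized dual Radon transforms, which gain derivatives in $L^2$ \cite{gs}. Our estimate adapts H\"ormander's argument for oscillatory integrals \cite{hormander}. The idea that critical Sobolev regularity can stand in for continuity in a degree argument is due to Brezis and Nirenberg \cite{bn}.

The paper proceeds as follows. Section~\ref{sec:meth} sets up the model, and Section~\ref{sec:theory} states the theorems. Section~\ref{sec:ex} treats networks and linear teachers and shows why the assumptions are needed. Section~\ref{sec:con} lists what remains open. The proofs are in the Appendix.

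\section{Methodology}\label{sec:meth}

\subsection{Distillation Procedures}

Let $\{F_\theta:\theta\in\Theta\}$ be a family of real-valued teachers on an input space $\X\subset\R^d$, with $\Theta\subset\R^W$. The family is known and $\theta$ is not. Let $S_1,\dots,S_N$ be the candidate students, and let $L_j(\theta)$ be the population loss of $S_j$ against $F_\theta$. A candidate may also be a structure, such as a pattern of splits, with its numerical parameters optimized out. We say that $S_j$ is \emph{$\eps$-optimal} at $\theta$ if $L_j(\theta)\le\min_iL_i(\theta)+\eps$.

A \emph{procedure} works in steps. At each step it uses a private random seed and all earlier observations to decide whether to stop and return a student. If it continues, it picks a point $x$ and observes $F_\theta(x)$ exactly. All its rules are Borel and are defined for arbitrary real answers. We write $\nu$ for the total number of queries. Computation is not restricted.

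A procedure is \emph{diffuse}, with envelope $g$, if $g$ is an integrable function on $\X$ and each query is drawn from a conditional density that is at most $g$. Independent sampling from any density is diffuse. This covers the algorithm of \cite{zxh} with its kernel smoother on continuous covariates. An active scheme that selects points in a bounded subset of $\R^d$ and adds Gaussian jitter of a fixed size, however small, is also diffuse. A procedure may round or threshold the answers, so our lower bounds apply to rounded outputs and hard labels as well.

\subsection{Reproducibility}

Let $p_j(\theta)$ be the probability of returning $S_j$. For $0\le\alpha<1/2$, a procedure is \emph{$\alpha$-reproducible} at $\theta$ if $p_j(\theta)\ge1-\alpha$ for some $j$. This $j$ is unique, and we call it the \emph{canonical} student $s(\theta)$. If two independent runs agree with probability at least $1-\alpha$, then the procedure is $\alpha$-reproducible, because $\sum_jp_j^2\le\max_jp_j$. To measure weaker levels of reproducibility we use
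\[
\Rep_\eps(\theta)=\max\{p_j(\theta):S_j\text{ is $\eps$-optimal at }\theta\}.
\]

We also need to express that several students compete. Let $\Delta_k=\{u\in\R_+^{k+1}:\sum_{i=0}^ku_i=1\}$. An \emph{$\eps$-contest of order $k$} is a partition of the students into nonempty groups $J_0,\dots,J_k$, together with a Lipschitz map $\sigma:\Delta_k\to\Theta$, such that no student in $J_i$ is $\eps$-optimal at $\sigma(u)$ when $u_i=0$. Typically $u_i$ is the weight that the teacher gives to a feature, and $J_i$ contains the students that rely on that feature.

\subsection{Dimensions of the Teacher}

Write $a_\theta(x)=\nabla_\theta F_\theta(x)\in\R^W$ and
\[
V_\theta(x)=\spn\{a_\theta(x),\partial_{1}a_\theta(x),\dots,\partial_{d}a_\theta(x)\},
\]
where $\partial_l$ differentiates in the $l$th input coordinate. Define
\[
D(\theta)=\dim\spn\{a_\theta(x):x\in\X\},\qquad m=\min_\theta\max_x\dim V_\theta(x)-1 .
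\]
The \emph{functional dimension} $D(\theta)$ counts the parameter directions that change the teacher to first order. The number $m\le d$ counts the input directions that the gradient can detect. It matters only in Theorem~\ref{thm2}.

\section{Theory}\label{sec:theory}

The first two theorems rest on two assumptions.

\begin{assump}\label{a1}
The sets $\Theta$ and $\X$ are open and connected, and $(\theta,x)\mapsto F_\theta(x)\in\R$ is real analytic. Each $L_j$ is continuous and depends on $\theta$ only through the function $F_\theta$.
\end{assump}

\begin{assump}\label{a2}
There is an integer $D\ge2$ with $D(\theta)=D$ for all $\theta\in\Theta$.
\end{assump}

Assumption~\ref{a1} covers, for example, kernel expansions with Gaussian kernels and networks of any depth with tanh, logistic, softplus or GELU activations and one output. Under it, $D(\theta)$ equals its maximum outside a closed null set. If that maximum is at least two, Assumption~\ref{a2} holds on every connected component of the rest. Lemma~\ref{lem:rank} shows that $m\ge1$. Volumes and null sets refer to Lebesgue measure.

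\begin{theorem}\label{thm1}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold.
\begin{enumerate}[(i)]
\item Take a diffuse procedure with at most $D-1$ queries, and let $p(\theta)$ be the probability that its output lies in a given set. Then the essential range of $p$ is an interval.
\item Take a diffuse procedure, with any stopping rule, that is $\alpha$-reproducible at almost every $\theta$. If its canonical student is not almost everywhere constant, then
\[
\esssup_\theta P_\theta(\nu\ge D)\ge1-2\alpha,\qquad\text{and so}\qquad\esssup_\theta\E_\theta\,\nu\ge(1-2\alpha)D .
\]
\item For every $\theta$, a sample of $D+1$ independent points from any density almost surely determines the function $F_\theta$ within the family. Hence there is a procedure with $D+1$ queries that, for every $\theta$, returns the optimal student of lowest index with probability one.
\end{enumerate}
\end{theorem}

Part (ii) makes no reference to the students or the loss. It applies whenever the canonical student is required to be $\eps$-optimal and no single student is $\eps$-optimal on all of $\Theta$, since each student then fails on an open set. The tolerance $\eps$ lets a procedure break ties as it likes, but this does not lower the threshold. Neither does simplifying the students.

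For two students the factor $1-2\alpha$ is exact. Run the procedure in (iii) with probability $1-2\alpha$, and otherwise toss a fair coin. This returns a fixed optimal student with probability $1-\alpha$. Thus, when neither student is $\eps$-optimal throughout, the least worst-case expected corpus size lies between $(1-2\alpha)D$ and $(1-2\alpha)(D+1)$.

The next theorem shows that reproducibility keeps falling as the corpus shrinks.

\begin{theorem}\label{thm2}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold and there is an $\eps$-contest of order $k\ge1$. Let $n\ge1$ satisfy
\begin{equation}\label{eq:cond}
rn+k\le D,\qquad\text{where } r=\max\{1,\,k-m+1\}.
\end{equation}
For every $\eta>0$ and every envelope $g$ there is $v_0>0$ such that every diffuse procedure with envelope $g$ and at most $n$ queries satisfies
\[
\vol\Big\{\theta:\Rep_\eps(\theta)\le\frac1{k+1}+\eta\Big\}\ge v_0 .
\]
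In particular, $\inf_\theta\Rep_\eps(\theta)\le1/(k+1)$.
\end{theorem}

For $k\le m$, condition \eqref{eq:cond} reads $n\le D-k$. For any $k$ it is implied by $k(n+1)\le D$. The constant $v_0$ does not depend on the procedure, so the exceptional set of teachers cannot be made arbitrarily small by a better design. We do not estimate $v_0$, and it may be very small.

A procedure that is not diffuse can escape these bounds by always querying the same points. The last theorem shows, for convex classes, that it then costs about as much as an accurate fixed corpus. Here $\X$ may be any measurable space, with a probability measure $P$, and Assumptions~\ref{a1} and~\ref{a2} are replaced by the following.

\begin{assump}\label{a3}
Let $\B$ be a convex symmetric set of bounded measurable functions that is totally bounded in the supremum norm. For some $\eta>0$, the teachers are the functions $F_0+f$ with $f\in\B_\eta=\{f'+e:f'\in\B,\ e\text{ measurable},\ \|e\|_\infty\le\eta\}$. At the teacher $F_0+f$, the loss of $S_j$ minus that of $S_i$ is $\ell_{ji}(f)=\int f\psi_{ji}\,dP$, where $\psi_{ji}\in L^1(P)$.
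\end{assump}

The condition on the losses holds for squared loss, $\{0,1\}$-valued students and $F_0\equiv1/2$. The class $\B$ may be a H\"older ball on a cube. On a finite input space it may also be the centered class of all averages of trees of a given depth with leaf values in $[0,1]$. The perturbation $e$ represents an arbitrarily small error in the implementation of the teacher. A \emph{quadrature rule} for $\ell_{ji}$ with error $\eps$ is a finite sum $\sum_cw_cf(x_c)$, with fixed nodes and weights, that is within $\eps$ of $\ell_{ji}(f)$ for all $f\in\B$.

\begin{theorem}\label{thm3}
Suppose Assumption~\ref{a3} holds, and let $0\le\eps''<\eps<\eps'$.
\begin{enumerate}[(i)]
\item Take any procedure that, for every teacher, is $\alpha$-reproducible, has an $\eps$-optimal canonical student, and satisfies $\E\nu\le q$. Then there is $i$ such that every $\ell_{ji}$ has a quadrature rule with error $\eps'$ and at most $q/(1-2\alpha)$ nodes. Consequently a fixed corpus of at most $(N-1)q/(1-2\alpha)$ points yields a $2\eps'$-optimal student for every teacher in $F_0+\B$.
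\item Let $N=2$, and let $Q(\eps)$ be the least number of nodes in a rule for $\ell_{21}$ with error $\eps$. For all sufficiently small $\eta$, the infimum $q^*$ of the values of $q$ attainable in (i) satisfies
\[
(1-2\alpha)\,Q(\eps')\le q^*\le(1-2\alpha)\,Q(\eps'').
\]
\end{enumerate}
\end{theorem}

Ordinary Monte Carlo compares two students under a bounded loss with $O(\eps^{-2})$ queries, at constant confidence, whatever the teacher class. Theorem~\ref{thm3} says that this advantage of randomization is lost once the answer must be reproducible. It is a counterpart of Bakhvalov's theorem that adaptivity does not help deterministic integration over symmetric convex classes \cite{bakhvalov}.

\section{Examples}\label{sec:ex}

In the first two examples the inputs are $N(0,I_d)$, the loss is squared error, and the students are $S_j(x)=x_j$ for $j=1,\dots,d$, with $d\ge2$. The explanation is thus the single feature that best imitates the teacher, and $L_j-L_i=2\,\E[F_\theta(x)(x_i-x_j)]$.

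\subsection{Neural Networks}

Let $F_\theta(x)=c_0+\sum_{h=1}^Hc_h\tanh(w_h\cdot x+b_h)$. Call $\theta$ irreducible if all $c_h$ and $w_h$ with $h\ge1$ are nonzero and $(w_h,b_h)\ne\pm(w_{h'},b_{h'})$ for $h\ne h'$. Fukumizu \cite{fukumizu} proved that the partial derivatives of $F_\theta$ are then linearly independent. So $D=H(d+2)+1$ on each component of the irreducible set. The coordinates of $a_\theta(x)$ that belong to $(w_1,b_1)$ form a nonzero multiple of $(x,1)$, which gives $m=d$. The same argument gives $m=d$ for any analytic family of nonconstant networks whose first layer is affine with free parameters.

We construct a contest of each order $k\le d-1$. For $u\in\Delta_k$ put $w=(u,0,\dots,0)$ and consider the teacher $\tanh(w\cdot x)$. By Gaussian integration by parts, $\E[\tanh(w\cdot x)x_j]=w_j\E\tanh'(w\cdot x)$. Since $\tanh'(z)\ge e^{-z^2}$ and $|w|\le1$, the last expectation is at least $1/\sqrt3$. Take the groups $\{1\},\dots,\{k\},\{k+1,\dots,d\}$. When $u_i=0$ some other weight is at least $1/k$, so every student in $J_i$ has excess loss at least $2/(\sqrt3k)$. Now add $H-1$ fixed units with nonzero input weights, distinct positive biases and small nonzero output weights. The teachers become irreducible and the excess loss still exceeds $1/k$. On the component that contains them, Theorem~\ref{thm2} gives
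\[
\inf_\theta\Rep_\eps(\theta)\le\frac1{\min\{d,\ D-n+1\}}\qquad(1\le n<D,\ \ \eps\le1/d).
\]
Guessing uniformly already achieves $1/d$. For a network with $100$ inputs and $1000$ hidden units we have $D=102{,}001$, and no diffuse procedure with $10^5$ samples has better worst-case reproducibility than guessing.

\subsection{Linear Teachers}

Let $F_\theta(x)=\theta\cdot x$, with $\theta$ in the open unit ball of $\R^D$ and $d=D$. Here the whole range of corpus sizes can be described. Let $\Rep^*(n)$ be the supremum of $\inf_\theta\Rep_\eps(\theta)$ over diffuse procedures with at most $n$ queries.

\begin{proposition}\label{prop}
For $0\le\eps\le1/D$ and $1\le n\le D$,
\[
\frac1{4(D-n+1)}\le\Rep^*(n)\le\frac1{D-n+1}.
\]
\end{proposition}

The procedure behind the lower bound considers the mixtures of students whose losses can be compared exactly from the corpus. It finds the best such mixture by linear programming and returns one of its components. Note that a corpus of size $D/2$ gives reproducibility of order $1/D$ only, although $O(\eps^{-2}\log D)$ samples suffice to find an $\eps$-optimal feature with high probability.

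\subsection{Role of the Assumptions}

\paragraph{Discontinuity.} Fix a countable set of analytic teachers, such as those with rational weights. A different analytic teacher almost surely disagrees with all of them at a random point. So one query decides, with probability one, whether the teacher belongs to the set. Output probabilities can therefore be discontinuous everywhere. This is why Theorem~\ref{thm1}(i) concerns the essential range, and why our results say nothing about a prescribed countable list of teachers.

\paragraph{Analyticity.} For $F_\theta(x)=\theta_1+\sum_{j=2}^D\theta_j\max(x-j,0)$, any sample point below $2$ reveals $\theta_1$. The sign of $\theta_1$ is then reproducible at a cost independent of $D$. Hence Theorem~\ref{thm1} does not extend as stated to ReLU networks.

\paragraph{Constant dimension and scalar output.} For $F_\theta(x)=\theta_0\exp(\sum_{j=1}^{D-1}\theta_jx^j)$, one query reveals the sign of $\theta_0$. The functional dimension drops on $\theta_0=0$, and this set disconnects the family. A teacher with several outputs may simply display one parameter in one output.

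\section{Conclusions}\label{sec:con}

For a connected analytic family of real-valued teachers with constant functional dimension, the size of a random corpus that guarantees a reproducible, non-constant explanation equals that dimension, to within one sample. A sample size rule that stops earlier, such as a test with a smaller cap on the corpus, must fail on a set of teachers of positive volume. Such a rule may still work for most teachers, but it needs an assumption like the gap in \cite{zxh}. For the convex classes of Theorem~\ref{thm3}, choosing the queries freely leads back to a deterministic corpus.

Several questions remain. We have not determined the threshold for piecewise linear teachers or for discrete inputs. We do not know whether \eqref{eq:cond} can be weakened to $n+k\le D$ when $k>m$, or whether the perturbation in Assumption~\ref{a3} can be removed. The exact constant in Proposition~\ref{prop} is also open. Finally, the teacher was held fixed throughout, so its own training variability is not addressed.

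\begin{appendices}
\section{Proofs}

\subsection{Auxiliary Lemmas}

In this subsection Assumptions~\ref{a1} and~\ref{a2} hold, and $n,k,r\ge1$ are as in \eqref{eq:cond}. For a tuple of inputs $\omega=(x_i)$, write $\Phi(\theta,\omega)=(F_\theta(x_i))_i$. We use repeatedly that a nonzero analytic function on $\X$ vanishes only on a null set.

Divide $\omega\in\X^{rn}$ into $r$ blocks of $n$ points. A \emph{transversal} is a set $I$ containing one index from each block. Call $(\theta,\omega)$ \emph{regular} if the vectors $a_\theta(x_1),\dots,a_\theta(x_{rn})$ are linearly independent and, for every transversal $I$,
\[
\dim\Big(\spn\{a_\theta(x_i):i\le rn\}+\sum_{i\in I}V_\theta(x_i)\Big)\ge rn+k .
\]
Regular pairs form an open set.

\begin{lemma}\label{lem:rank}
We have $m\ge1$. For every $\theta$, the pair $(\theta,\omega)$ is regular for almost every $\omega\in\X^{rn}$.
\end{lemma}

\begin{proof}
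Let $b$ be an analytic vector-valued map on $\X$ whose values span at least two dimensions. Then $b,\partial_1b,\dots,\partial_db$ span at least two dimensions at almost every point. Otherwise all their $2\times2$ minors vanish identically. In that case $b/|b|$ is constant on a ball where $b\ne0$, and by analyticity $b$ takes values in a line. Taking $b=a_\theta$ gives $m\ge1$.

Let $U$ be a subspace of the $D$-dimensional span of $a_\theta$. For almost every $x$, adding $a_\theta(x)$ to $U$ raises the dimension to $\min\{D,\dim U+1\}$. Since $rn\le D$, this and Fubini's theorem give the linear independence. Applying the first paragraph to $a_\theta$ modulo $U$ shows also that adding $V_\theta(x)$ raises the dimension to at least $\min\{D,\dim U+2\}$.

Now fix $I$. Start with $V_\theta(x_i)$ for one $i\in I$, which has dimension at least $m+1$ almost everywhere. Add the other $r-1$ such spaces and then the remaining $r(n-1)$ vectors. Almost everywhere the dimension is at least $\min\{D,\,rn+m+r-1\}$, which is at least $rn+k$ by \eqref{eq:cond}.
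\end{proof}

For a function $f(\omega,z)$, let $\hat f(\omega,\tau)$ be its Fourier transform in $z$. For $\tau\in\R^{rn}$, let $\mu(\tau)$ be the minimum, over the $r$ blocks, of the largest $|\tau_i|$ in the block.

\begin{lemma}\label{lem:smooth}
Let $A(\theta,\omega)$ be real, smooth and compactly supported in the set of regular pairs, and put
\[
Tf(\theta)=\int A(\theta,\omega)f(\omega,\Phi(\theta,\omega))\,d\omega .
\]
Then $T$ is bounded from $L^2(\X^{rn}\times\R^{rn})$ to $L^2(\Theta)$. There is a constant $C$ such that, for every $R>0$ and every $f$ with $\hat f=0$ on $\{\mu<R\}$,
\[
\|Tf\|_2\le CR^{-k/2}\|f\|_2 .
\]
\end{lemma}

\begin{proof}
The map $(\theta,\omega)\mapsto(\omega,\Phi(\theta,\omega))$ is a submersion near the support of $A$. It therefore sends the measure $A^2\,d\theta\,d\omega$ to a measure with bounded density. The Cauchy--Schwarz inequality gives the first claim.

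The set $\{\mu\ge R\}$ is the union of the $n^r$ sets $\Gamma_I=\{\tau:|\tau_i|\ge R\text{ for all }i\in I\}$. By splitting $\hat f$, and by the first claim, we may assume that $\hat f(\omega,\cdot)$ is supported in a fixed bounded subset $\Gamma$ of one $\Gamma_I$. Our bound will not depend on $\Gamma$. Fourier inversion gives
\[
Tf(\theta)=(2\pi)^{-rn}\iint e^{\mathrm i\tau\cdot\Phi(\theta,\omega)}A(\theta,\omega)\hat f(\omega,\tau)\,d\tau\,d\omega .
\]

At a regular pair we can choose $k$ of the scalar coordinates of $\omega$, say $y_1,\dots,y_k$, where $y_l$ is a coordinate of $x_{i(l)}$ and $i(l)\in I$, so that the $rn+k$ vectors
\begin{equation}\label{eq:frame}
a_\theta(x_i)\quad(i\le rn),\qquad\partial_{y_l}a_\theta(x_{i(l)})\quad(l\le k)
\end{equation}
are linearly independent. By a partition of unity we may assume that $A$ is supported in a small box around such a pair. Freeze the coordinates of $\omega$ other than $y$, and define
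\[
\mathcal Uh(\theta)=\int\!\!\int_\Gamma e^{\mathrm i\tau\cdot\Phi(\theta,y)}A(\theta,y)h(y,\tau)\,d\tau\,dy .
\]
It suffices to prove $\|\mathcal U\|^2\le CR^{-k}$ uniformly in the frozen coordinates. Indeed, these range over a bounded set, so the lemma then follows from the Minkowski, Cauchy--Schwarz and Plancherel relations.

Up to conjugation, the kernel of $\mathcal U^*\mathcal U$ is
\[
\mathcal K(y,\tau;y',\tau')=\int e^{\mathrm i\Psi(\theta)}A(\theta,y)A(\theta,y')\,d\theta,\qquad\Psi(\theta)=\sum_i\big[\tau_iF_\theta(x_i)-\tau_i'F_\theta(x_i')\big].
\]
Here $(x_i)$ and $(x_i')$ differ only in the coordinates $y$. The fundamental theorem of calculus gives
\[
\Psi(\theta)=\sum_i(\tau_i-\tau_i')F_\theta(x_i')+\sum_{l=1}^k\tau_{i(l)}(y_l-y_l')\int_0^1\partial_{y_l}F_\theta\big(x'_{i(l)}+s(x_{i(l)}-x'_{i(l)})\big)\,ds .
\]
Thus $\Psi$ is a linear combination of $rn+k$ functions of $\theta$, with coefficient vector
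\[
w=\big(\tau-\tau',\ (\tau_{i(l)}(y_l-y_l'))_{l\le k}\big).
\]
These functions have uniformly bounded derivatives of each order. If the box is small, their gradients are close to the independent vectors \eqref{eq:frame}. Hence $|\nabla\Psi|\ge c|w|$ and $|\partial^\beta\Psi|\le C_\beta|w|$ on the box. Repeated integration by parts gives $|\mathcal K|\le C(1+|w|)^{-rn-k-1}$. For fixed $(y,\tau)$, changing variables from $(y',\tau')$ to $w$ yields
\[
\iint|\mathcal K|\,d\tau'\,dy'\le C\prod_{l=1}^k|\tau_{i(l)}|^{-1}\le CR^{-k}.
\]
The kernel is Hermitian, so Schur's test gives $\|\mathcal U^*\mathcal U\|\le CR^{-k}$.
\end{proof}

We now apply this to procedures. Take a diffuse procedure with envelope $g$ and at most $n$ queries. Pad it to exactly $n$ queries with unused draws from the density $g/\|g\|_1\le g$. Let $\pi_i$ be the conditional density of the $i$th query, given the seed, the earlier points and the earlier answers $z_1,\dots,z_{i-1}$. For a set $J$ of outputs, define on $\X^n\times\R^n$
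\[
\varphi_J(\omega,z)=\E_{\rm seed}\Big[\prod_{i=1}^n\pi_i(x_i\mid x_{<i},z_{<i})\,\mathbf 1\{\text{output}\in J\}\Big].
\]
Then $0\le\varphi_J\le G(\omega):=\prod_ig(x_i)$. Write $f^\delta(\omega,z)=\E f(\omega,z+\delta\xi)$, where $\xi\sim N(0,I_n)$. For $\varphi=\varphi_J$, put
\begin{equation}\label{eq:p}
p(\theta)=\int\varphi(\omega,\Phi(\theta,\omega))\,d\omega,\qquad p^\delta(\theta)=\int\varphi^\delta(\omega,\Phi(\theta,\omega))\,d\omega .
\end{equation}
The first is the probability of an output in $J$. The second is the same probability when each answer carries independent $N(0,\delta^2)$ noise. In particular, the values $p^\delta$ sum to one over a partition of the outputs. Let $\delta_t=2^{-t}$.

\begin{lemma}\label{lem:noise}
Let $K\subset\Theta$ be compact and let $\eta>0$. There are $b,C>0$ such that the following hold for every Borel $\varphi$ with $0\le\varphi\le G$.
\begin{enumerate}[(a)]
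\item If $\delta>0$, $\theta,\theta'\in K$ and $|\theta-\theta'|\le b\delta$, then $|p^\delta(\theta)-p^\delta(\theta')|\le\eta$.
\item $\displaystyle\sum_{t\ge0}\delta_t^{-k}\vol\{\theta\in K:|p(\theta)-p^{\delta_t}(\theta)|>\eta\}\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $\Lambda(\omega)<\infty$ be the Lipschitz constant of $\Phi(\cdot,\omega)$ on $K$. The total variation distance between $N(z,\delta^2I)$ and $N(z',\delta^2I)$ is at most $|z-z'|/\delta$. So the difference in (a) is at most $\int G\min\{1,b\Lambda\}\,d\omega$, which tends to zero with $b$.

We prove (b) in three steps. No constant will depend on $\varphi$ or $\delta$.

\emph{Truncation.} Choose a compact $\Omega\subset\X^n$ and $M<\infty$ such that $G$ has integral at most $\eta/4$ outside $\Omega'=\Omega\cap\{G\le M\}$. Let $B$ bound $|\Phi|$ on $K\times\Omega$, and set $\psi=\varphi\,\mathbf 1\{\omega\in\Omega',\,|z|\le B+1\}$. Then $0\le\psi\le M$ and $\|\psi\|_2\le C$. For $\theta\in K$,
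\[
\Big|p(\theta)-p^\delta(\theta)-\int(\psi-\psi^\delta)(\omega,\Phi(\theta,\omega))\,d\omega\Big|\le\frac\eta4+\|G\|_1P(\delta|\xi|>1).
\]
This is at most $\eta/2$ for $\delta=\delta_t$ and $t\ge t_1$, say. The terms of (b) with $t<t_1$ are bounded using $\vol K$.

\emph{Low frequencies.} Fix a real Schwartz function $\varrho$ on $\R^n$ with $0\le\hat\varrho\le1$ and $\hat\varrho=1$ on $[-1,1]^n$. Let $\psi_{\rm lo}$ be the convolution in $z$ of $\psi$ with $R^n\varrho(R\,\cdot)$, and let $\psi_{\rm hi}=\psi-\psi_{\rm lo}$. Since $|\nabla_z\psi_{\rm lo}|\le CMR$, we have $|\psi_{\rm lo}-\psi_{\rm lo}^\delta|\le CMR\delta$. Take $\delta=\delta_t$ and $R=2^{t-t_0}$, with a fixed integer $t_0$ so large that $CM2^{-t_0}\vol\Omega\le\eta/4$. Define
\[
h_t=\psi_{\rm hi}-\psi_{\rm hi}^\delta,\qquad u_t(\theta)=\int_\Omega h_t(\omega,\Phi(\theta,\omega))\,d\omega .
\]
For $t\ge t_1$ and $\theta\in K$, the inequality $|p-p^{\delta_t}|>\eta$ now implies $|u_t|>\eta/4$. Moreover $|h_t|\le M':=2M(1+\|\varrho\|_1)$, and
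\[
\hat h_t=\hat\psi\cdot\big(1-\hat\varrho(\tau/R)\big)\big(1-e^{-\delta^2|\tau|^2/2}\big).
\]
So $|\hat h_t|\le|\hat\psi|$, and $\hat h_t=0$ when $|\tau|_\infty\le R$.

\emph{High frequencies.} Fix $\theta_0\in K$. By Lemma~\ref{lem:rank}, the $\omega$ that are regular at $\theta_0$ form an open set of full measure in $\X^{rn}$. Choose a smooth $\chi$, compactly supported in this set, with $0\le\chi\le1$ and
\[
(M')^r\int_{\Omega^r}(1-\chi)\,d\omega\le\tfrac12(\eta/4)^r .
\]
Choose a smooth, compactly supported $\zeta(\theta)$, equal to one near $\theta_0$, such that $A=\zeta\chi$ is supported in the regular set. Let $T$ be the operator of Lemma~\ref{lem:smooth}. The power $u_t^r$ is the integral of the tensor power $h_t^{\otimes r}$ over $\Omega^r$. Hence $|u_t^r-Th_t^{\otimes r}|\le\frac12(\eta/4)^r$ where $\zeta=1$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\vol\{\zeta=1,\ |u_t|>\eta/4\}\le C\,\|Th_t^{\otimes r}\|_2^2 .
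\end{equation}

For $l\in\mathbb Z$, let $e_l$ be the $L^2$ norm of the part of $\psi^{\otimes r}$ with frequencies in $\{2^l\le\mu<2^{l+1}\}$. Then $\sum_le_l^2=\|\psi\|_2^{2r}\le C$. The corresponding part of $h_t^{\otimes r}$ has norm at most $e_l$, and it vanishes for $l<t-t_0$. Lemma~\ref{lem:smooth} gives
\[
2^{tk/2}\|Th_t^{\otimes r}\|_2\le C\sum_{l\ge t-t_0}2^{-(l-t)k/2}e_l .
\]
The right side is the convolution of $(e_l)$ with a fixed summable sequence. By Young's inequality, $\sum_t2^{tk}\|Th_t^{\otimes r}\|_2^2\le C$. Combine this with \eqref{eq:cheb}, and cover $K$ by finitely many sets $\{\zeta=1\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}

\paragraph{Step 1: part (i).}
Take $k=1$ and $n=D-1$. Since $m\ge1$, we have $r=1$ and \eqref{eq:cond} holds. Suppose the essential range of $p$ is not an interval. Then there are $s\in\R$ and $\eta>0$ such that $\{|p-s|\le2\eta\}$ is null, while both $Z_-=\{p<s-2\eta\}$ and $Z_+=\{p>s+2\eta\}$ have positive volume.

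Choose Lebesgue density points $\theta_\pm$ of $Z_\pm$, and join them by a Lipschitz path $\sigma:[0,1]\to\Theta$. For a small closed ball $O$ centered at the origin, $K=\sigma([0,1])+O$ lies in $\Theta$ and the set
\[
O'=\{v\in O:\theta_-+v\in Z_-,\ \theta_++v\in Z_+\}
\]
has positive volume. Put
\[
E_t=\{\theta\in K:|p-p^{\delta_t}|>\eta\},\qquad Y_t=\{\theta\in K:|p^{\delta_t}-s|\le\eta\}.
\]
Then $Y_t\subset E_t$ up to a null set, and $\vol E_t=o(\delta_t)$ by Lemma~\ref{lem:noise}(b).

For large $t$, at least half of $O'$, by volume, consists of $v$ for which neither $\theta_-+v$ nor $\theta_++v$ lies in $E_t$. For such $v$, the function $u\mapsto p^{\delta_t}(\sigma(u)+v)$ starts below $s$ and ends above $s$. By Lemma~\ref{lem:noise}(a) it is continuous, and it stays within $\eta$ of $s$ on an interval of length at least $c\delta_t$. Fubini's theorem gives
\[
\vol Y_t\ge\int_0^1\vol\{v\in O:\sigma(u)+v\in Y_t\}\,du\ge\tfrac12c\,\delta_t\vol O' .
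\]
This contradicts $\vol E_t=o(\delta_t)$.

\paragraph{Step 2: part (ii).}
Choose $j$ such that $\{s(\theta)=j\}$ and its complement both have positive volume. Let $p_+$ be the probability of returning $S_j$ with $\nu<D$, and let $p_-$ be the probability of returning another student with $\nu<D$. Modify the procedure as follows. It accepts in the first case and rejects in the second. If it would make a $D$th query, it tosses a fair coin instead. The acceptance probability is $p=(1+p_+-p_-)/2$.

Suppose that, for some $\eta>0$, we have $p_++p_-\ge2\alpha+\eta$ almost everywhere. Where $s(\theta)=j$ we have $p_-\le\alpha$, so $p\ge(1+\eta)/2$. Almost everywhere else $p_+\le\alpha$, so $p\le(1-\eta)/2$. This contradicts (i). Thus the essential infimum of $P_\theta(\nu<D)=p_++p_-$ is at most $2\alpha$.

\paragraph{Step 3: part (iii).}
This is a dimension count in the manner of \cite{sontag,bgs}. Near any parameter, choose $D$ inputs at which the gradients $a_\theta$ are independent. The values of the teacher at these inputs can be completed to analytic coordinates $(u,v)$ on a box, with $u\in\R^D$. By Assumption~\ref{a2} these $D$ gradients span all the others, so the teacher does not depend on $v$. The family is therefore a countable union of analytic families $F_u$ with $D$ parameters.

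Fix one of them and the true $\theta$, and put $h_u=F_u-F_\theta$ and $n=D+1$. If $h_u\not\equiv0$ and $h_u(x)=0$, then $h_u$ vanishes to finite order at $x$. So some multi-index $\beta$ satisfies $\partial_x^\beta h_u(x)=0$ and $\nabla_x\partial_x^\beta h_u(x)\ne0$. For fixed $\beta_1,\dots,\beta_n$, the pairs $(u,\omega)$ that satisfy these conditions at $x_1,\dots,x_n$ form a manifold of dimension $D+nd-n<nd$. Its projection to $\X^n$ is null. Taking a countable union shows that, almost surely, every teacher consistent with the data equals $F_\theta$.

Finally, the parameters at which $j$ is the lowest optimal index form a $\sigma$-compact set. The data sets consistent with one of these parameters also form a $\sigma$-compact set. Returning the least $j$ for which the data lie in this set, and $S_1$ if there is none, is a Borel rule with the required property. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm2}}

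We use the following form of the Knaster--Kuratowski--Mazurkiewicz lemma \cite{kkm}. If closed sets $C_0,\dots,C_k$ cover $\Delta_k$ and each $C_i$ is disjoint from the face $\{u_i=0\}$, then they have a common point.

\paragraph{Step 1: the noisy procedure.}
Let $\gamma_i(\theta)=\min_{j\in J_i}L_j(\theta)-\min_jL_j(\theta)$. By continuity and compactness, there are $\eps'>\eps$ and a closed ball $O$ centered at the origin such that $K=\sigma(\Delta_k)+O\subset\Theta$ and $\gamma_i(\sigma(u)+v)>\eps'$ whenever $u_i=0$ and $v\in O$. Let $q_i$ and $q_i^\delta$ be the functions \eqref{eq:p} for the set of outputs $J_i$. Fix $v\in O$ and $\delta\le1$, and put
\[
C_i=\Big\{u\in\Delta_k:\gamma_i(\sigma(u)+v)\le\eps',\ \ q_i^\delta(\sigma(u)+v)\ge\frac1{k+1}+\frac\eta3\Big\}.
\]
These sets are closed, and $C_i$ is disjoint from $\{u_i=0\}$. They have no common point, because $\sum_iq_i^\delta=1$. Hence some $u\in\Delta_k$ lies in none of them.

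Define
\[
Y_\delta=\Big\{\theta\in K:\text{for every }i,\ \gamma_i(\theta)>\eps\ \text{ or }\ q_i^\delta(\theta)<\frac1{k+1}+\frac{2\eta}3\Big\}.
\]
By Lemma~\ref{lem:noise}(a) and the uniform continuity of the $\gamma_i$ on $K$, we have $\sigma(u')+v\in Y_\delta$ for all $u'\in\Delta_k$ within a fixed multiple of $\delta$ from $u$. These $u'$ have $k$-dimensional measure at least a fixed multiple of $\delta^k$. Integrating over $v$ and using Fubini's theorem gives
\[
\vol Y_\delta\ge c\,\delta^k,
\]
where $c>0$ depends neither on $\delta$ nor on the procedure.

\paragraph{Step 2: removing the noise.}
Let $E_t$ be the set of $\theta\in K$ at which $|q_i-q_i^{\delta_t}|>\eta/3$ for some $i$. Lemma~\ref{lem:noise}(b) gives $\sum_t\delta_t^{-k}\vol E_t\le C$, uniformly over procedures. So there is $t\le t^*:=\lceil2C/c\rceil$ with $\vol E_t\le c\,\delta_t^k/2$. On $Y_{\delta_t}\setminus E_t$, every group that contains an $\eps$-optimal student has probability at most $1/(k+1)+\eta$. This set has volume at least $v_0=c\,2^{-kt^*}/2$. \hfill$\square$

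\subsection{Proof of Theorem~\ref{thm3}}

\paragraph{Step 1: reduction to a smooth norm.}
Fix $\lambda\in(\eps,\eps')$ and $\kappa>0$ with $3\kappa\le\eta$ and $\lambda+\kappa\max_{i,j}\|\psi_{ji}\|_1\le\eps'$. By total boundedness, $\X$ splits into finitely many nonempty measurable cells, on each of which every $f\in\B$ oscillates by at most $\kappa$. Pick a point $x_c$ in each cell $c$. Identify a vector $y=(y_c)$ with the step function that takes these values.

Let $B$ be the closure of $\{(f(x_c))_c:f\in\B\}$ plus the closed Euclidean ball of radius $\kappa$. Then $B\subset\B_\eta$, and $B$ is the unit ball of a norm $\|\cdot\|$. Every boundary point of $B$ lies on a Euclidean ball contained in $B$, so it has a unique supporting hyperplane. The norm is therefore differentiable away from zero, and its square is differentiable everywhere.

\paragraph{Step 2: rarely queried cells do not matter.}
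Let $i$ be the canonical student at $y=0$, and let $Z$ be the set of $y\in B$ with canonical student $i$. Let $H(y)$ be the set of cells that are queried with probability at least $1-2\alpha$ when the teacher is $F_0+y$. Then $|H(y)|\le q/(1-2\alpha)$.

Suppose that $y\in Z$ and that $y'\in B$ differs from $y$ only in one cell $c\notin H(y)$. Runs on $y$ and $y'$ with the same seed coincide unless $c$ is queried. So $S_i$ is returned at $y'$ with probability greater than $(1-\alpha)-(1-2\alpha)=\alpha$. No other student can be canonical there, and thus $y'\in Z$.

\paragraph{Step 3: an extremal teacher.}
Fix $j$ and write $\ell=\ell_{ji}$. On $Z$ we have $\ell\ge-\eps$. Choose $s>0$ with $\eps/\lambda+s<1$, and define the differentiable function
\[
\Psi(y)=\ell(y)+\lambda\big(\sqrt{\|y\|^2+s^2}-s\big).
\]
Since $0\in Z$, there is a sequence $y^t\in Z$ with $\Psi(y^t)\le0$ and $\Psi(y^t)\to\inf_Z\Psi$. It satisfies $\|y^t\|\le\eps/\lambda+s<1$. Along a subsequence, $y^t\to y^*$ and $H(y^t)$ is a fixed set $H$.

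For $c\notin H$ and all sufficiently small $|u|$, Step 2 shows that adding $u$ to coordinate $c$ keeps every $y^t$ in $Z$. In the limit, the same change to $y^*$ cannot decrease $\Psi$. So $w=\nabla\Psi(y^*)$ is supported on $H$. The second term of $\Psi$ is $\lambda$-Lipschitz for $\|\cdot\|$, which gives $|w\cdot y-\ell(y)|\le\lambda\|y\|$ for all $y$. For $f\in\B$, taking $y_c=f(x_c)$ yields
\[
\Big|\sum_{c\in H}w_cf(x_c)-\ell(f)\Big|\le\lambda+\kappa\|\psi_{ji}\|_1\le\eps' .
\]
Minimizing the resulting estimates of $\ell_{ji}(f)$ over $j$, with the estimate $0$ for $j=i$, selects a $2\eps'$-optimal student. This proves (i) and the lower bound in (ii).

\paragraph{Step 4: the upper bound.}
We may assume $Q(\eps'')<\infty$. A rule with weights $w$ and error $\eps''$ on $\B$ has error at most $\eps''+\eta(\|w\|_1+\|\psi_{21}\|_1)$ on $\B_\eta$. For small $\eta$ this is at most $\eps$, and the sign of the rule selects an $\eps$-optimal student deterministically. Use the rule with probability $1-2\alpha$, and toss a fair coin otherwise. \hfill$\square$

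\subsection{Proof of Proposition~\ref{prop}}

Here $a_\theta(x)=x$, so $m=D-1$, and $L_j-L_i=2(\theta_i-\theta_j)$. Put $k=D-n$. If $k=0$, the corpus determines $\theta$ almost surely and $\Rep^*(n)=1$. Assume $k\ge1$.

\paragraph{Step 1: the upper bound.}
Take $\sigma(u)=(u,0,\dots,0)/2$ and the groups $\{1\},\dots,\{k\},\{k+1,\dots,D\}$. When $u_i=0$, every student in $J_i$ has excess loss at least $1/k>\eps$. This is an $\eps$-contest of order $k\le m$, and Theorem~\ref{thm2} applies.

\paragraph{Step 2: the procedure.}
If $D\le2k$, a uniform guess achieves $1/(2k)$. Otherwise draw $n$ standard Gaussian inputs. The orthogonal complement of their span is a uniformly random $k$-dimensional subspace. We may represent it as the range of a $D\times k$ matrix with independent standard Gaussian rows $u_1,\dots,u_D$. The probability vectors in the span of the inputs form the polytope
\[
\Pi=\Big\{\lambda\in\R_+^D:\sum_j\lambda_j=1,\ \sum_j\lambda_ju_j=0\Big\},
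\]
and the data determine $\lambda\cdot\theta$ for each $\lambda\in\Pi$. If $\Pi$ is empty, return any student. Otherwise let $\hat\lambda$ be the vertex that maximizes $(\lambda\cdot\theta,\lambda_1,\dots,\lambda_D)$ lexicographically, and return a uniformly chosen index in its support.

Almost surely any $k$ rows are linearly independent and any $k+1$ rows are affinely independent. So every vertex has exactly $k+1$ positive entries. Let $j^*$ be the lowest index that maximizes $\theta_j$. It remains to show that $\hat\lambda_{j^*}>0$ with probability at least $1/4$.

\paragraph{Step 3: the best student is in the support.}
Let $\Pi'=\Pi\cap\{\lambda_{j^*}=0\}$, which does not depend on $u_{j^*}$. Wendel's theorem \cite{wendel} states that $M$ independent standard Gaussian points in $\R^k$ contain the origin in their convex hull with probability $1-2^{1-M}\sum_{i<k}\binom{M-1}i$. With $M=D-1\ge2k$, this gives $P(\Pi'\ne\emptyset)\ge1/2$.

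Put $\theta^\gamma=\theta+(\gamma,\gamma^2,\dots,\gamma^D)$, with $\gamma>0$ so small that $j^*$ is the unique index of its largest coordinate. Condition on the rows other than $u_{j^*}$, and suppose $\Pi'\ne\emptyset$. Choose a vertex $\lambda'$ that maximizes $\lambda\cdot\theta^\gamma$ over $\Pi'$. Let $(y,v)\in\R^k\times\R$ be the unique solution of $\theta^\gamma_j+u_j\cdot y=v$ for $j$ in the support of $\lambda'$. Then $v=\lambda'\cdot\theta^\gamma<\theta^\gamma_{j^*}$.

Suppose that some maximizer over $\Pi$ lies in $\Pi'$. Then $\lambda'$ is optimal over $\Pi$. By complementary slackness, $(y,v)$ is the dual optimum, so $\theta^\gamma_{j^*}+u_{j^*}\cdot y\le v$. This forces $u_{j^*}\cdot y<0$, an event of conditional probability at most $1/2$.

For each realization, $\hat\lambda$ maximizes $\lambda\cdot\theta^\gamma$ over $\Pi$ for all small $\gamma$. Fatou's lemma along a sequence $\gamma\to0$ therefore gives $P(\Pi'\ne\emptyset,\ \hat\lambda_{j^*}=0)\le\frac12P(\Pi'\ne\emptyset)$. Hence $P(\hat\lambda_{j^*}>0)\ge\frac12P(\Pi'\ne\emptyset)\ge1/4$. \hfill$\square$

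\end{appendices}

\end{document}
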